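# One Sample is Enough Against Poisoning Too: The Exact Worst-Case Coverage of Smoothed Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) calibrated on one noisy copy of each input keeps part of its coverage when the test point is attacked. Zargarbashi, Akhondzadeh and Bojchevski proved the lower bound $c(1-\alpha)$, where $c$ is a smoothing certificate and the calibration set is clean. We determine the exact worst-case coverage, and against a stronger adversary: it also perturbs *every* calibration input and replaces $b$ of the $n$ calibration points arbitrarily. If the threshold is the $k$-th smallest score, the coverage is at least
$$\Big(1-\frac{b}{n+1}\Big)\,\mathbb E\,c(1-W),\qquad W\sim\mathrm{Beta}(k,\,n+1-b-k).$$
This needs only exchangeability, and for Gaussian smoothing it is attained for all $n,k,b$ and all radii. It strictly improves the earlier bound even without poisoning. With poisoning, it shows that one sample per input tolerates any fraction of replaced points below $\alpha$, at every radius, given enough calibration data. We prove matching impossibility results for all threshold rules, and extend the analysis to general attack budgets and to conformal risk control.

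## 1 Introduction

Conformal prediction (CP) turns the scores of a black-box model into sets that contain the true label with probability $1-\alpha$ [15]. The guarantee rests on exchangeability of the calibration and test points, which an adversary can break at either end. It can perturb the test input (evasion), or it can tamper with the calibration set (poisoning). Randomized smoothing gives black-box defenses against both [5, 17], usually at the price of many forward passes per input.

Zargarbashi, Akhondzadeh and Bojchevski [18] removed this price for evasion. Their method, RCP1, scores one noisy copy of each input. Their main result says that nominal coverage $1-\alpha$ falls to no less than $c(1-\alpha)$, where $c$ is the binary smoothing certificate. Later work obtains smaller sets by returning to heavy sampling at calibration time [4], or uses the same single-sample correction for risk control [19]. To our knowledge, $c(1-\alpha)$ remains the best guarantee under exchangeability with one sample at both stages. It assumes that the calibration set can be trusted.

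We ask: *exactly how much coverage does one sample per input guarantee when both the calibration set and the test point are attacked?* Proposition 1 gives a closed formula, which improves the result of [18] in three ways.

1. In the setting of [18] the bound is strictly larger, and for Gaussian smoothing it cannot be improved further. At large radii, non-trivial sets need about 44% fewer calibration points.
2. All $n$ calibration inputs may be moved by up to $r'$. This only changes the radius in the certificate from $r$ to $r+r'$, whatever $n$ is.
3. Any $b$ calibration points may be replaced, labels included, and the test-time attack does not amplify this damage. For 90% coverage and a radius equal to the noise level, combining [18] with the usual rank shift tolerates 1.13% of replaced points. The true limit is 10%.

The algorithm is that of RCP1 with a different rank, so it has the same cost. We show that other threshold rules cannot do better (Proposition 3). We also treat arbitrary additive attack budgets (Section 3.1) and conformal risk control (Section 3.2).

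## 2 Background

Put $N=n+1$. The clean points $Z_i=(X_i,Y_i)$, $i\le N$, are exchangeable. The first $n$ are for calibration and $Z_N$ is the test point. A measurable score $s:\mathcal X\times\mathcal Y\to\mathbb R$ is large when input and label agree. The defender records one score $s(x+E,y)$ for each calibration pair $(x,y)$ it receives, with fresh noise $E$ each time. It takes $q$ to be the $k$-th smallest recorded score. On the input $\tilde x$ it draws fresh noise again and returns
$$\mathcal C(\tilde x)=\{y: s(\tilde x+E,y)\ge q\}.$$

**Threat model.** Let $\mathcal B_r(x)$ be the norm ball of radius $r$ around $x$. A *$(b,r',r)$-adversary* knows the score, the procedure and all of $Z_1,\dots,Z_N$, and may use any measurable randomized strategy. It submits the $n$ calibration pairs one at a time. It sees all earlier noise, but not the noise that will be added to the current submission.

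In a *genuine* round, it picks an index $i\le n$ not picked before and submits $(x',Y_i)$ with $x'\in\mathcal B_{r'}(X_i)$. At least $n-b$ rounds must be genuine, and the other submissions are arbitrary. Finally, knowing $q$, it submits a test input $\tilde X\in\mathcal B_r(X_N)$. The *coverage* is $\Pr[Y_N\in\mathcal C(\tilde X)]$.

Handing the defender a poisoned dataset all at once is a special case. The threat model of [18] is $b=r'=0$.

**Certified bounds.** We fix a continuous, convex, non-decreasing function $c:[0,1]\to[0,1]$ such that
$$\Pr[\tilde x+E\in A]\ \ge\ c\big(\Pr[x'+E\in A]\big)\tag{1}$$
for all measurable $A$, all $x$, all $x'\in\mathcal B_{r'}(x)$ and all $\tilde x\in\mathcal B_r(x)$. By the triangle inequality, the binary certificate $c^{\downarrow}[\,\cdot\,,\mathcal B_{r+r'}]$ satisfies (1). It is convex and non-decreasing [18, Lemma 1]. Such a function can jump only at $1$, and we may lower its value there to make it continuous.

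Put $g(u)=1-c(1-u)$. Taking complements in (1) gives
$$\Pr[\tilde x+E\in A]\ \le\ g\big(\Pr[x'+E\in A]\big).\tag{2}$$
The function $g$ is concave, and $g(u)=g(0)+\int_0^u g'$ with $g'\ge0$ non-increasing.

**Randomized smoothing.** By the *Gaussian case* we mean $E\sim\mathcal N(0,\sigma^2I)$ on $\mathbb R^d$ with $\ell_2$ balls. There [3],
$$c(u)=\Phi(\Phi^{-1}(u)-\mu),\qquad g(u)=\Phi(\Phi^{-1}(u)+\mu),\qquad \mu=(r+r')/\sigma .$$
Our guarantees use only (1), so they also hold for other smoothing schemes. For a randomized score we append its seed to $E$. Inequality (1) survives, by conditioning on the seed and applying Jensen's inequality.

**Single-sample robust CP.** In this notation, Proposition 1 of [18] states that for $b=r'=0$,
$$\Pr[Y_N\in\mathcal C(\tilde X)]\ \ge\ c(1-k/N).\tag{3}$$
For $k=\lfloor\alpha N\rfloor$ the right side is at least $c(1-\alpha)$.

## 3 Exact Coverage with One Sample

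**High level view.** We fix the $N$ clean points and let each play the test point in turn. Each point is summarized by a curve, which gives its probability of scoring below $t$. The best poisoning attack may depend on $t$. After we sort the curves pointwise, however, it always removes the same $b$ curves, and these cost at most $b$ errors. The errors of the remaining curves are bounded by a sum of $k$ terms chosen from i.i.d. random weights. This sum is largest when the $k$ largest weights are chosen, which happens when the remaining curves are identical.

**Limitation of (3).** For $r'=0$, replacing $b$ scores moves an order statistic by at most $b$ ranks. So (3) gives the *rank-shift bound*
$$c\big(1-(k+b)/N\big)\tag{4}$$
for a poisoned dataset. The certificate is steep near $1$, so (4) charges heavily for each replaced point. This counts the damage twice. The adversary does not know the noise, so it can reliably remove a low score only from a point that scores low under almost all noise. Evasion can do little further harm to such a point.

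**Exact worst-case guarantee.** For $0\le b<n$ and $1\le k\le n-b$, define
$$\Gamma(n,k,b)=\Big(1-\frac bN\Big)\,\mathbb E\,c(1-W),\qquad W\sim \mathrm{Beta}(k,\,N-b-k).\tag{5}$$

**Proposition 1.** *For every score, every exchangeable law and every $(b,r',r)$-adversary,*
$$\Pr[Y_N\in\mathcal C(\tilde X)]\ \ge\ \Gamma(n,k,b).$$
*In the Gaussian case, for all $n,k,b,r,r'$ and $d$, some score, exchangeable law and adversary attain equality.*

For $p\in[0,1]^n$, let $H(p)$ be the probability of fewer than $k$ heads among $n-b$ independent coins whose biases are the $n-b$ smallest entries of $p$. The function $H$ is symmetric and non-increasing in each entry. For $p\in[0,1]^N$, we write $p_{-j}$ for $p$ without its $j$-th entry.

*Proof.* Fix points $z_i=(x_i,y_i)$, $i\le N$. By exchangeability, it suffices to prove the bound when the data are these points in uniformly random order. Define the non-decreasing functions
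$$p_i(t)=\inf_{x'\in\mathcal B_{r'}(x_i)}\Pr[s(x'+E,y_i)<t].\tag{6}$$
Let $q_j$ have the law of the threshold given that the $j$-th point is the test point. Lemma 1 below, averaged over the orderings of the other points, gives
$$\Pr[q_j\ge t]\le H(p_{-j}(t))\qquad\text{for all } t \text{ and } j.\tag{7}$$
By (2) and continuity of $g$, every $\tilde x\in\mathcal B_r(x_j)$ satisfies $\Pr[s(\tilde x+E,y_j)<t]\le g(p_j(t))$. The test noise is fresh, so Lemma 2 below yields
$$\Pr[Y_N\notin\mathcal C(\tilde X)]\le\frac1N\sum_{j=1}^N\mathbb E\,g(p_j(q_j))\le\frac{b+(N-b)\,\mathbb E\,g(W)}{N}=1-\Gamma(n,k,b).$$

For equality, let all $X_i=0$. Give label $0$ to a uniformly random set of $b$ of the $N$ points, and label $1$ to the others. Let $e_1$ be the first basis vector, and put
$$\psi(x)=\Phi\big((\langle x,e_1\rangle-r')/\sigma\big),\qquad s(x,0)=-1,\quad s(x,1)=\psi(x),\quad s(x,2)=2.\tag{8}$$
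The adversary changes every calibration label $0$ to $2$, moves all calibration inputs to $r'e_1$, and moves the test input to $-re_1$.

All recorded scores are positive, so a test point with label $0$ is never covered. If the test label is $1$, the recorded scores are $n-b$ independent uniform variables and $b$ copies of $2$. Then $q$ has the law of $W$. Given $q$, the test point is covered with probability $\Phi(-\Phi^{-1}(q)-\mu)=c(1-q)$. The coverage is therefore $\Gamma(n,k,b)$. ∎

By Jensen's inequality, $\Gamma(n,k,0)\ge c(1-k/N)$. Since $W$ has full support, this is strict unless $c$ is affine. So Proposition 1 strictly improves (3), in particular in the Gaussian case with $r>0$. Taking $A=\emptyset$ in (1) gives $c(0)=0$, so convexity also gives
$$\Gamma(n,k,b)\ \ge\ \Big(1-\frac bN\Big)\,c\Big(1-\frac{k}{N-b}\Big)\ \ge\ c\Big(1-\frac{k+b}{N}\Big).$$
In the middle expression the loss $b/N$ lies outside the certificate, whereas in (4) it lies inside.

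**Instance-wise worst case.** The first lemma shows that, at a fixed level $t$, watching the earlier noise does not help the adversary.

**Lemma 1.** *Fix the clean data and $t\in\mathbb R$. Suppose every genuine submission of point $i\le n$ scores below $t$ with probability at least $p_i$. Then $\Pr[q\ge t]\le H(p_1,\dots,p_n)$.*

The second lemma is the main step.

**Lemma 2.** *Let $p_1,\dots,p_N:\mathbb R\to[0,1]$ be non-decreasing, and let the real random variables $q_1,\dots,q_N$ satisfy (7). Then, with $W$ as in (5),*
$$\sum_{j=1}^N\mathbb E\,g(p_j(q_j))\le b+(N-b)\,\mathbb E\,g(W).$$

The curves need not be continuous, so ties between scores are allowed. Both lemmas and all later propositions are proved in Appendix B.

**Coverage distribution.** For i.i.d. data we can also control the coverage of the one threshold that is deployed. Let
$$R(t)=\mathbb E_{(X,Y)}\Big[\inf_{\tilde x\in\mathcal B_r(X)}\Pr_E[s(\tilde x+E,Y)\ge t]\Big]$$
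be the robust coverage of the threshold $t$ on a fresh point. For the next statement we assume that this infimum and the one in (6) are measurable. This is automatic in the Gaussian case, where the probabilities are continuous in the input.

**Proposition 2.** *Let the clean data be i.i.d. Let $V\sim\mathrm{Beta}(N-b,b)$ be independent of $W$, with $V=1$ if $b=0$. For every $(b,r',r)$-adversary and every $\beta$,*
$$\Pr[R(q)<\beta]\le\Pr[V\,c(1-W)<\beta].$$

The variable $V\,c(1-W)$ has mean $\Gamma(n,k,b)$. Its quantiles give high-probability guarantees under poisoning.

**Maintaining $1-\alpha$ coverage.** The quantity $\Gamma(n,k,b)$ is a one-dimensional integral and is non-increasing in $k$. The best rank can therefore be found by binary search before any data are seen.

> **Algorithm 1.**
> 1. Let $k^*$ be the largest $k\in\{1,\dots,n-b\}$ with $\Gamma(n,k,b)\ge1-\alpha$. If there is none, always return $\mathcal Y$.
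> 2. Score one noisy copy of each received calibration pair. Let $q$ be the $k^*$-th smallest score.
> 3. On the input $\tilde x$, return $\{y:s(\tilde x+E,y)\ge q\}$.

One might hope to gain by interpolating between scores or by extrapolating their tail. A *threshold rule* is any measurable, possibly randomized map from the $n$ recorded scores to a real threshold. It is *valid* if its coverage is at least $1-\alpha$ for all scores, exchangeable laws and $(b,r',r)$-adversaries.

**Proposition 3.** *Consider the Gaussian case with at least three labels and $\alpha\in(0,1)$.*

*(i) A valid threshold rule exists if and only if $\Gamma(n,1,b)\ge1-\alpha$.*

*(ii) Let $n\to\infty$ and $b/n\to\varepsilon<\alpha$. Then*
$$\frac{k^*}{n}\to u^*:=(1-\varepsilon)\,\Phi\Big(\Phi^{-1}\Big(\frac{\alpha-\varepsilon}{1-\varepsilon}\Big)-\mu\Big).\tag{9}$$
*Let $F$ be any continuous distribution function. If a sequence of valid rules, run on i.i.d. scores from $F$, has thresholds $q_n$ with $F(q_n)\to u$ in probability, then $u\le u^*$.*

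By (i), Algorithm 1 falls back to $\mathcal Y$ only when no valid rule exists. Since $\Gamma(n,1,b)\to1-\varepsilon$ as $b/n\to\varepsilon$, its breakdown point is $\alpha$ at every radius. Its threshold satisfies $F(q)\to u^*$. So by (ii), for every continuous score distribution, no valid rule converges to a higher quantile.

### 3.1 Robust Conformal Sets under General Attack Budgets

An adversary may instead spread a total budget unevenly. Suppose it uses each calibration point exactly once, in any order, and adaptively chooses a radius $\rho_i\in[0,\infty]$ for it. The value $\infty$ stands for arbitrary replacement. For a cost $w:[0,\infty]\to[0,\infty]$ with $w(0)=0$ and a budget $\eta\in(0,\infty)$, we require $\sum_i w(\rho_i)\le n\eta$. The test radius is still $r$.

For example, $w(\rho)=\rho^2$ bounds the total energy of the attack. The feature poisoning model of [17] has $w=1$ on $(0,r']$ and $w=\infty$ beyond.

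Let $g_\rho$ be the function in (2) for $r'=\rho$, and put $g_\infty\equiv1$. For $u\ge0$ define
$$\Psi(u)=\sup\big\{\mathbb E\,g_\rho(P):\ \mathbb EP\le u,\ \mathbb E\,w(\rho)\le\eta\big\},$$
where the supremum is over finitely supported random pairs $(P,\rho)\in[0,1]\times[0,\infty]$.

**Proposition 4.** *For $1\le k\le n$, every score, every exchangeable law and every such adversary,*
$$\Pr[Y_N\notin\mathcal C(\tilde X)]\le\frac1N+\frac nN\,\Psi\Big(\frac{k+\sqrt{\pi k}+1}{n}\Big).$$
*In the Gaussian case, if $k/n\to u\in(0,1)$, the worst-case miscoverage over finite label sets, scores, laws and adversaries converges to $\Psi(u)$.*

### 3.2 Extension to Conformal Risk Control

Let $\ell(x,y;\lambda)\in[0,1]$ be a measurable loss that is non-increasing and right-continuous in $\lambda\in[0,1]$, with $\ell(\cdot,\cdot\,;1)=0$. Let $\ell_i(\lambda)$ be the loss on the noisy copy of the $i$-th received pair. For $\kappa\in[1,n]$, conformal risk control [1] at level $\kappa/N$ selects
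$$\hat\lambda=\min\Big\{\lambda:\ 1+\sum_{i\le n}\ell_i(\lambda)\le\kappa\Big\}.$$
With clean calibration data, the known single-sample bound on the robust risk is $g(\kappa/N)$ [18, 19]. We sharpen it and allow every calibration input to be perturbed.

**Proposition 5.** *Put $k=\lfloor\kappa\rfloor$ and $\theta=\kappa-k$. For exchangeable data and every $(0,r',r)$-adversary,*
$$\mathbb E\,\ell(\tilde X+E,Y_N;\hat\lambda)\ \le\ 1-(1-\theta)\,\Gamma(n,k,0)-\theta\,\Gamma(n,k+1,0)\ \le\ g(\kappa/N),$$
*where the term with $k+1$ is omitted if $\theta=0$. The second inequality is strict unless $g$ is affine. In the Gaussian case the first is attained for every integer $\kappa$.*

## 4 Numerical Comparison

The numbers in this section are evaluations of our formulas in the Gaussian case. We report no experiments on trained models.

**Tolerance to poisoning.** Let $\alpha'=\Phi(\Phi^{-1}(\alpha)-\mu)$ be the quantile level used by RCP1. The rank-shift bound (4) allows the limiting level $\alpha'-\varepsilon$, and returns trivial sets once $\varepsilon>\alpha'$. Table 1 compares this level with $u^*$ from (9). On the same recorded scores, a higher level always gives a subset of the prediction set.

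| $\mu=r/\sigma$ | Level at $\varepsilon=1\%$: (4) / ours | Level at $\varepsilon=5\%$: (4) / ours | Breakdown point: (4) / ours |
|---|---|---|---|
| 0.5 | 2.74 / **3.29** | trivial / **1.62** | 3.74 / **10** |
| 1.0 | 0.13 / **0.97** | trivial / **0.42** | 1.13 / **10** |
| 1.5 | trivial / **0.23** | trivial / **0.09** | 0.27 / **10** |

*Table 1: Limiting quantile levels $k/n$ and breakdown points, in percent, for $\alpha=0.1$ and $r'=0$.*

**Clean calibration data.** For $b=0$ and $k/n\to u\in(0,1)$, the gain over (3) is only $O(1/n)$, and Proposition 1 shows that no more is available. The gain matters at large radii, where $k$ is small. Bound (3) permits a finite threshold only when $n+1\ge1/\alpha'$.

**Proposition 6.** *Fix $\alpha\in(0,1)$, and let $n^*$ be the least $n$ with $\Gamma(n,1,0)\ge1-\alpha$. As $\mu\to\infty$, we have $n^*\alpha'\to e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant.*

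**Limitations.** The noise must be drawn after a point is submitted. An adversary who could replace points after seeing their own noise would remove the $b$ lowest scores and force a full rank shift. For $b>0$, the example attaining Proposition 1 is exchangeable but not i.i.d.; for i.i.d. data we prove only asymptotic sharpness. Proposition 3 concerns rules that see one score per point, and heavier sampling can give smaller sets on favorable data. Proposition 5 does not cover replaced points.

## 5 Conclusion

We found the exact worst-case coverage of single-sample CP with Gaussian smoothing under joint poisoning and evasion, and the same formula is a valid bound for every convex certificate. Perturbing the whole calibration set costs the same as enlarging the test radius. Replacing a fraction $\varepsilon$ of it costs a factor $1-\varepsilon$ that lies outside the certificate. Protection against both requires only a change of rank.

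## A Related Work

Smoothing-based robust CP began with Gendler et al. [5] and was refined in [16, 17, 20]. These methods estimate a statistic of each smoothed score by Monte Carlo sampling. The single-sample procedure, and the use of a convex certificate to analyze it, are due to [18]. The front-loaded method [4] and the calibration-heavy variant in [19] keep inference cheap but sample each calibration point many times. Verifiers and Lipschitz bounds [7, 8] avoid sampling but need access to the model.

For poisoning, [17] minimizes the quantile over all clean datasets consistent with the received one. Its feature poisoning certificate uses Monte Carlo bounds for each point, and it handles joint attacks by applying the poisoning and evasion corrections in turn. Bound (4) is the single-sample analogue of that composition. Scholten and Günnemann [13] use partitions and voting to certify that individual sets are stable under poisoning, which is a different guarantee. Qian and Xing [10] study how the attack strength at calibration affects coverage under a test-time attack.

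For clean i.i.d. calibration data, the value $\Gamma(n,k,0)$ follows by applying the certificate to the Beta law of conditional coverage [14]. This transformed law appears in [18], and related arguments under distribution shift appear in [2, 11]. The Beta law can fail for finite exchangeable sequences and for poisoned data, and Lemma 2 replaces it there. The comparison of unequal coins with equal ones is in the spirit of Hoeffding [6], and Proposition 3(i) is in the spirit of Robbins' work on distribution-free tolerance limits [12]. We use neither theorem. The counting step in the proof of Proposition 5 is adapted from [1], and the tail bound in the proof of Proposition 4 is the standard Chernoff argument for adapted trials.

## B Supplementary to Theory

### B.1 The two lemmas

*Proof of Lemma 1.* Call a score below $t$ a *hit*. If $q\ge t$, the first $n-b$ genuine rounds contain fewer than $k$ hits.

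For $I\subseteq\{1,\dots,n\}$ and $m\le|I|$, let $h(I,m,l)$ be the probability of fewer than $l$ heads among independent coins with the $m$ smallest biases in $(p_i)_{i\in I}$. Suppose $I$ is the set of unused indices and $m$ of the first $n-b$ genuine rounds remain. We claim that these rounds give fewer than $l$ hits with conditional probability at most $h(I,m,l)$.

This is clear for $m=0$. For $m\ge1$, condition on everything up to the next genuine submission, excluding its noise. Let $i$ be its index and $P\ge p_i$ its hit probability. By induction, the probability in question is at most
$$P\,h(I\setminus\{i\},m-1,l-1)+(1-P)\,h(I\setminus\{i\},m-1,l).$$
Since $h$ is non-decreasing in $l$, replacing $P$ by $p_i$ cannot decrease this expression. It then equals the probability of fewer than $l$ heads for one particular set of $m$ coins from $I$, which is at most $h(I,m,l)$. This proves the claim. Now take $I=\{1,\dots,n\}$, $m=n-b$ and $l=k$. ∎

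*Proof of Lemma 2.* Put $M=N-b$.

**Step 1: a lattice path.** Round every $p_i$ down to a multiple of $1/L$. This preserves (7), because $H$ is non-increasing. As $g$ is uniformly continuous and $L$ is arbitrary, it suffices to treat the rounded curves.

The vectors $p(t)$ now form a finite chain in $\{0,1/L,\dots,1\}^N$. Extend the chain to a path $v^0=(0,\dots,0),v^1,\dots,v^{NL}=(1,\dots,1)$ in which step $\tau$ raises a single coordinate $j_\tau$ from $u_\tau$ to $u_\tau+1/L$. Put $\Delta_\tau=g(u_\tau+1/L)-g(u_\tau)\ge0$. Then
$$g(p_j(q_j))=g(0)+\sum_{\tau:\,j_\tau=j}\Delta_\tau\,\mathbf 1[p_j(q_j)>u_\tau].$$

Fix $\tau$, and let $j=j_\tau$ and $J=\{t:p_j(t)>u_\tau\}$. For $t\in J$, the vector $p(t)$ lies on the path after step $\tau$, so $p(t)\ge v^{\tau-1}$. The set $J$ is closed upward, so (7) gives
$$\Pr[q_j\in J]=\sup_{t\in J}\Pr[q_j\ge t]\le H(v^{\tau-1}_{-j}),$$
with an empty supremum read as $0$. Hence
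$$\sum_j\mathbb E\,g(p_j(q_j))\le N g(0)+\sum_\tau\Delta_\tau\,H(v^{\tau-1}_{-j_\tau}).\tag{10}$$

**Step 2: sorting.** Since $H$ is symmetric, the $\tau$-th term of (10) depends only on $u_\tau$ and on the multiset of entries of $v^{\tau-1}$. Sort each $v^\tau$ in non-increasing order. The result is again a lattice path, whose step $\tau$ raises the first entry equal to $u_\tau$. The right side of (10) is unchanged, so we may assume $v_1^\tau\ge\dots\ge v_N^\tau$ for all $\tau$.

Each coordinate $j\le b$, together with one copy of $g(0)$, contributes at most $g(1)\le1$ to (10). It remains to show
$$\sum_{\tau:\,j_\tau>b}\Delta_\tau\,H(v^{\tau-1}_{-j_\tau})\le M\big(\mathbb E\,g(W)-g(0)\big).\tag{11}$$
For $j>b$, the $n-b$ smallest entries of $v^{\tau-1}_{-j}$ are those with indices $i>b$, $i\ne j$.

**Step 3: independent weights.** Let $U_i$, $b<i\le N$, be independent and uniform on $(0,1)$. Let $T_i$ be the first $\tau$ with $v_i^\tau\ge U_i$. Step $T_i$ raises coordinate $i$, so the $T_i$ are distinct. Let $K$ be the set of the $k$ indices with the smallest $T_i$.

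Fix $\tau$ with $j=j_\tau>b$. We have $T_j=\tau$ exactly when $u_\tau<U_j\le u_\tau+1/L$. The events $\{T_i<\tau\}=\{U_i\le v_i^{\tau-1}\}$, $i\neq j$, are independent of each other and of $U_j$. On $\{T_j=\tau\}$, we have $j\in K$ exactly when fewer than $k$ of them occur. Therefore
$$\mathbb E\big[g'(U_j)\,\mathbf 1[T_j=\tau,\ j\in K]\big]=\Delta_\tau\,H(v^{\tau-1}_{-j}).$$
Summing over $\tau$, the left side of (11) equals $\mathbb E\sum_{j\in K}g'(U_j)$.

**Step 4: the largest weights.** Let $U_{(1)}<\dots<U_{(M)}$ be the ordered $U_i$. Since $|K|=k$ and $g'$ is non-increasing, $\sum_{j\in K}g'(U_j)\le\sum_{l\le k}g'(U_{(l)})$.

A given $U_j$ is among the $k$ smallest exactly when it lies below the $k$-th smallest of the other $M-1$ variables. That order statistic is independent of $U_j$ and has the law of $W$. So
$$\mathbb E\sum_{l\le k}g'(U_{(l)})=M\,\mathbb E\int_0^Wg'(u)\,du=M\big(\mathbb E\,g(W)-g(0)\big).\tag{12}$$
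This proves (11). ∎

### B.2 Coverage distribution

*Proof of Proposition 2.* The set $\{t:R(t)<\beta\}$ is closed upward. It therefore suffices to show $\Pr[q\ge t]\le\Pr[Vc(1-W)<\beta]$ for each $t$ in this set.

The variables $p_i(t)$ from (6) are i.i.d. Represent them in law as $Q(U_i)$, where $Q$ is their quantile function and $U_1,\dots,U_n$ are independent uniforms. By (1), $R(t)\ge\int_0^1c(1-Q(u))\,du$.

Let $V$ be the $(n-b+1)$-th smallest $U_i$, or $1$ if $b=0$. It has the stated law. Given $V$, the $n-b$ smaller variables, taken in random order, are i.i.d. uniform on $(0,V)$. Put $\bar p=V^{-1}\int_0^VQ(u)\,du$, and take $W$ independent of $V$. By Lemma 1,
$$\Pr[q\ge t]\le\mathbb E\,\Pr[\mathrm{Bin}(n-b,\bar p)<k\mid V]=\Pr[W>\bar p].$$
On the event $W>\bar p$, Jensen's inequality and monotonicity give
$$Vc(1-W)\le Vc(1-\bar p)\le\int_0^Vc(1-Q(u))\,du\le R(t)<\beta.\qquad∎$$

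### B.3 Optimality of the rank

*Proof of Proposition 3.* (i) If $\Gamma(n,1,b)\ge1-\alpha$, the smallest score is a valid threshold by Proposition 1.

Conversely, fix a rule and an integer $L$. We choose levels $a_L>a_{L-1}>\dots>a_0$ recursively, starting from $a_L=0$. Given $a_l,\dots,a_L$, take $a_{l-1}<a_l$ so small that, on every input in $\{a_l,\dots,a_L\}^n$, the threshold exceeds $a_{l-1}$ with probability at least $1-1/L$. This is possible because there are finitely many such inputs and the threshold is real.

Use the data and the attack from the proof of Proposition 1, with the scores
$$s(x,0)=a_0,\qquad s(x,1)=a_{\lceil L\psi(x)\rceil},\qquad s(x,2)=a_L.$$
Whenever the test score is below all recorded scores, the test point is missed with conditional probability at least $1-1/L$. For test label $0$ this is always the case.

For test label $1$, consider the event that the noisy test value of $\psi$ is below the values of $\psi$ at all $n-b$ noisy calibration points with label $1$. This event has probability $\mathbb E\,g(W)$ with $W\sim\mathrm{Beta}(1,n-b)$. On it, the test score is below all recorded scores for all large $L$. By Fatou's lemma, the worst-case miscoverage of the rule is at least $1-\Gamma(n,1,b)$.

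(ii) Put $f(\varepsilon,u)=\varepsilon+(1-\varepsilon)\,g(u/(1-\varepsilon))$. If $k/n\to u\in(0,1-\varepsilon)$, then $W\to u/(1-\varepsilon)$ in probability, so $1-\Gamma(n,k,b)\to f(\varepsilon,u)$. The function $f$ is continuous and strictly increasing in $u$, and $f(\varepsilon,u^*)=\alpha$. Monotonicity of $\Gamma$ in $k$ gives (9).

Now suppose $F(q_n)\to u>u^*$. Pick $u'$ with $u^*<u'<\min(u,1-\varepsilon)$. If $\varepsilon>0$, pick $\varepsilon'\in(0,\varepsilon)$ with $f(\varepsilon',u')>\alpha$. If $\varepsilon=0$, take $\varepsilon'=0$ and omit label $2$ below.

Let $X_i=0$, with i.i.d. labels that equal $0$ with probability $\varepsilon'$ and $1$ otherwise. Set
$$s(x,0)=F^{-1}(u'),\qquad s(x,1)=F^{-1}\big((1-\varepsilon')\psi(x)\big),\qquad s(x,2)=F^{-1}\big(1-\varepsilon'+\varepsilon'\psi(x)\big).$$
Use the same attack, skipping the relabeling if it would exceed the budget $b$. The budget suffices with probability tending to one. Hence the recorded scores are within $o(1)$ in total variation of an i.i.d. sample from $F$, and $\Pr[q_n>F^{-1}(u')]\to1$.

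The test score is at most $F^{-1}(u')$ with probability $f(\varepsilon',u')>\alpha$. This contradicts validity for large $n$. ∎

*Proof of Proposition 6.* Let $M_n$ be the maximum of $n$ independent standard normal variables. Then $1-\Gamma(n,1,0)=\mathbb E\,\Phi(\mu-M_n)$, which decreases in $n$. Put $a_n=\Phi^{-1}(1-1/n)$. Classically, $a_n(M_n-a_n)$ converges to the standard Gumbel law, which has mean $\gamma$, and its first two moments converge as well [9].

Put $a=\mu-\Phi^{-1}(\alpha)$, so that $\Phi(-a)=\alpha'$. Fix $x>0$ and let $n=\lceil x/\alpha'\rceil$. Since $\Phi(-a-y/a)/\Phi(-a)\to e^{-y}$ for each $y$, we have $a_n=a+(\log x+o(1))/a$. So $D=a(M_n-a)$ has mean $\log x+\gamma+o(1)$ and bounded second moment. As $\Phi''$ is bounded, Taylor's formula gives
$$\mathbb E\,\Phi(\mu-M_n)=\mathbb E\,\Phi\big(\Phi^{-1}(\alpha)-D/a\big)=\alpha-\Phi'(\Phi^{-1}(\alpha))\,\frac{\log x+\gamma+o(1)}{a}.$$
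For large $\mu$ this is below $\alpha$ if $x>e^{-\gamma}$, and above $\alpha$ if $x<e^{-\gamma}$. ∎

### B.4 General attack budgets

*Proof of Proposition 4.* The function $\Psi$ is non-decreasing, and mixing feasible laws shows that it is concave. In particular it is continuous on $(0,\infty)$. Fix $z_1,\dots,z_N$ and define $q_j$ as in the proof of Proposition 1. Put
$$m_i(t)=\sup_{\tilde x\in\mathcal B_r(x_i)}\Pr[s(\tilde x+E,y_i)<t],\qquad D(y)=\Big\{t:\sum_{i=1}^Nm_i(t)\le1+n\Psi(y/n)\Big\}$$
for $y\ge0$. The miscoverage is at most $N^{-1}\sum_j\mathbb E\,m_j(q_j)$. Each $D(y)$ is closed downward, and it grows with $y$.

Let $j$ be the test index, let $y>k$, and let $t\notin D(y)$. For $i\ne j$, let $P_i$ be the conditional probability, just before the noise is drawn, that the round using point $i$ scores below $t$. By (2), $m_i(t)\le g_{\rho_i}(P_i)$. Using the empirical law of the pairs $(P_i,\rho_i)$ in the definition of $\Psi$, and $m_j\le1$, we get
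$$\sum_{i=1}^Nm_i(t)\le1+n\Psi\Big(\frac1n\sum_{i\ne j}P_i\Big).$$
Since $t\notin D(y)$, it follows that $\sum_iP_i>y$ in every run.

Let $S$ count the recorded scores below $t$. Conditioning round by round gives $\mathbb E\exp\big(-\theta S+(1-e^{-\theta})\sum_iP_i\big)\le1$ for $\theta>0$. Take $\theta=\sqrt{y/k}-1$ and use $1-e^{-\theta}\ge\theta/(1+\theta)$. This gives
$$\Pr[q_j\ge t]=\Pr[S<k]\le e^{\theta k-\theta y/(1+\theta)}=e^{-(\sqrt y-\sqrt k)^2}.$$
Let $\Xi=(\sqrt k+\sqrt\xi)^2$ with $\xi$ standard exponential. Taking the supremum over $t\notin D(y)$ gives $\Pr[q_j\notin D(y)]\le\Pr[\Xi>y]$. This also holds for $y\le k$, where the right side is $1$.

Put $\phi_j(y)=\sup_{t\in D(y)}m_j(t)$, with value $0$ if $D(y)$ is empty. All $m_j$ are non-decreasing, so $\sum_j\phi_j(y)\le1+n\Psi(y/n)$. Whenever $\phi_j(y)\le a$, we have $\Pr[m_j(q_j)>a]\le\Pr[\Xi>y]$. Since $\phi_j$ is non-decreasing and $\Xi$ has no atoms, the infimum over such $y$ gives $\Pr[m_j(q_j)>a]\le\Pr[\phi_j(\Xi)>a]$. This is trivially true if there is no such $y$. Hence
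$$\sum_j\mathbb E\,m_j(q_j)\le\mathbb E\sum_j\phi_j(\Xi)\le1+n\Psi(\mathbb E\,\Xi/n).$$
Since $\mathbb E\,\Xi=k+\sqrt{\pi k}+1$, this is the stated bound. It tends to $\Psi(u)$ when $k/n\to u$.

For the matching lower bound, take a law of $(P,\rho)$ that is feasible for $\Psi(u)$. Mixing in a little mass at $(0,0)$ makes both constraints strict, at an arbitrarily small loss in the objective. Let $X_i=0$, and draw the labels $(P_i,\rho_i)$ i.i.d. from this law.

For $\rho<\infty$, use the score $\mathbf 1[\langle x,e_1\rangle-\rho>\sigma\Phi^{-1}(P)]$, and let the adversary move the calibration input to $\rho e_1$. The recorded score is then $0$ with probability $P$. For $\rho=\infty$, use the score $0$, and let the adversary substitute an extra label whose score is $1$. If this attack would exceed the budget, the adversary leaves the calibration set unchanged.

By the law of large numbers, with probability tending to one the budget suffices and fewer than $k$ recorded scores are $0$. In that case $q=1$. The test input, moved to $-re_1$, scores $0$ with probability $\mathbb E\,g_\rho(P)$. So the miscoverage tends to $\mathbb E\,g_\rho(P)$, which can be made arbitrarily close to $\Psi(u)$. ∎

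### B.5 Conformal risk control

*Proof of Proposition 5.* Fix $z_1,\dots,z_N$ in uniformly random order. Let $\hat\lambda_j$ have the law of $\hat\lambda$ given that the $j$-th point is the test point. With independent uniforms $U_1,\dots,U_N$, define
$$G_i(\lambda,v)=\inf_{x'\in\mathcal B_{r'}(x_i)}\Pr[\ell(x'+E,y_i;\lambda)>v],\qquad \ell_i^*(\lambda)=\int_0^1\mathbf 1[U_i<G_i(\lambda,v)]\,dv.$$
The function $G_i$ is non-increasing in both arguments. So $\ell_i^*$ is non-increasing in $\lambda$, and $\Pr[\ell_i^*(\lambda)>v]\le G_i(\lambda,v)$. Thus, at each fixed $\lambda$, the loss of any submission of point $i$ stochastically dominates $\ell_i^*(\lambda)$.

This domination passes to the total loss, even for an adaptive adversary. For a set $I$ of unused points, put $F_I(a)=\Pr[\sum_{i\in I}\ell_i^*(\lambda)\le a]$. If point $i$ is submitted next and has loss $\ell$, then
$$\mathbb E\,F_{I\setminus\{i\}}(a-\ell)\le\mathbb E\,F_{I\setminus\{i\}}(a-\ell_i^*(\lambda))=F_I(a).$$
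By induction on $|I|$, the remaining total loss is at most $a$ with conditional probability at most $F_I(a)$. By right-continuity, $\hat\lambda\le\lambda$ holds exactly when the total loss at $\lambda$ is at most $\kappa-1$. Therefore
$$\Pr[\hat\lambda_j\le\lambda]\le\Pr[\lambda\in\Lambda_j],\qquad\Lambda_j=\Big\{\lambda:\sum_{i\ne j}\ell_i^*(\lambda)\le\kappa-1\Big\}.\tag{13}$$
The set $\Lambda_j$ is an interval containing $1$, and it is independent of $U_j$.

By (2), the expected test loss of point $j$ at $\lambda$ is at most
$$A_j(\lambda):=\int_0^1g(G_j(\lambda,v))\,dv=g(0)+\mathbb E[g'(U_j)\,\ell_j^*(\lambda)].$$
For each $a$, the set $J=\{\lambda:A_j(\lambda)>a\}$ is closed downward. So (13) gives
$$\Pr[\hat\lambda_j\in J]=\sup_{\lambda\in J}\Pr[\hat\lambda_j\le\lambda]\le\Pr\Big[\sup_{\lambda\in\Lambda_j}A_j(\lambda)>a\Big].$$
Put $\omega_j=\sup_{\lambda\in\Lambda_j}\ell_j^*(\lambda)\in[0,1]$. Integrating over $a$, and using monotone convergence given $\Lambda_j$, we obtain
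$$\mathbb E\,A_j(\hat\lambda_j)\le g(0)+\mathbb E[g'(U_j)\,\omega_j].\tag{14}$$

We claim that $\sum_j\omega_j\le\kappa$. Pick any $\lambda_j\in\Lambda_j$ for each $j$, and let $\lambda_m$ be the smallest of them. Then
$$\sum_j\ell_j^*(\lambda_j)\le\ell_m^*(\lambda_m)+\sum_{j\ne m}\ell_j^*(\lambda_m)\le\kappa,$$
and taking suprema proves the claim. Since $g'$ is non-negative and non-increasing, it follows that
$$\sum_jg'(U_j)\,\omega_j\le(1-\theta)\sum_{l\le k}g'(U_{(l)})+\theta\sum_{l\le k+1}g'(U_{(l)}).$$
Averaging (14) over $j$ and applying (12) with $M=N$ gives the first inequality. The second follows from concavity of $g$ and from $1-\Gamma(n,l,0)\le g(l/N)$, which is strict unless $g$ is affine.

For equality at $\kappa=k$, take the example (8) with $b=0$, keep only label $1$, and use the loss $\mathbf 1[\psi(x)<1-\lambda]$. Then $1-\hat\lambda=q$, and the risk equals the miscoverage $1-\Gamma(n,k,0)$. ∎
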